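# Optimal PAC Bounds for Distributed Stochastic Optimization without Asymptotic Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies users who minimize a time average cost under $K$ time average constraints. Each user acts on its own state and learns the other states $D$ slots late. Bharath and Vaishali gave a probably approximately correct (PAC) bound that requires a convergent state distribution and a mixing condition, and whose error does not vanish. We give an algorithm that needs neither convergence nor mixing. If all mixtures of the state distributions are feasible, it meets the constraints and attains the optimal cost of the least favorable mixture, with error $O((D\log(Ft)/t)^{1/4})$ for fixed $K$ and confidence. Here $F$ is the number of pure strategies. We prove a matching lower bound for $K=3$ and $\log F\gtrsim\log t$. Relative to a single distribution, the same algorithm has error $O(\sqrt{\log(Ft)/t}+D/t)$ plus a term linear in the average drift.

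## I. Introduction

Many scheduling and sensing tasks ask for the smallest time average cost that is compatible with limits on several time average penalties. The standard method is Drift-Plus-Penalty (DPP) [4], which keeps a virtual queue for each constraint. Wei, Yu and Neely [5] proved high probability bounds for it when control is centralized and the states are i.i.d. Neely [3] treated the distributed i.i.d. problem by reducing it to a linear program (**LP**) over pure strategies.

Bharath and Vaishali [1] allowed independent states whose distributions $\pi_t$ converge to a limit $\pi$. Their main theorem [1, Theorem 3] is a PAC bound for an approximate DPP algorithm. It needs a known $\delta$-covering of the possible distributions, bounded likelihood ratios, and a mixing condition on the controlled process. The mixing coefficient is studied further in [2]. In both papers the cost bound contains the average of $\|\pi_\tau-\pi\|_1$ and a term of order $\delta$ that persists as $t\to\infty$.

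Later work on constrained online learning gives rates close to $t^{-1/2}$ in three situations:

- The constraints are i.i.d. [6].
- One fixed strategy is feasible in every slot [8].
- The environment is close to a stationary one, and the distance is added to the error [7], [14].

For example, Stradi et al. [7] add $\log t$ times the average drift under a Slater condition. They also allow adversarial costs and count violations without cancellation, which we do not.

For arbitrary sequences, the optimum of the time-averaged distribution is unattainable [9]. The attainable relaxation in [9] is an envelope over all distributions, and it can be loose even for i.i.d. states. The closest work to ours is opportunistic approachability, which adapts Blackwell's theory [10] to an unknown restriction on the opponent. Bernstein, Mannor and Shimkin [11] introduced it using calibrated forecasts, whose rate exponent deteriorates with the dimension. Marinov et al. [12] obtained the rates $t^{-1/4}$ and, inefficiently, $t^{-1/3}$ when the opponent's action is revealed. In our problem that would mean revealing $\pi_t$, of which the users see only one delayed sample.

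### A. Main Contribution of the Paper

Following the viewpoint of [11], we replace the limit $\pi$ by an unknown convex set $\mathcal C$ of distributions. The benchmark $p(\mathcal C)$ is the largest **LP** value on $\mathcal C$. No smaller cost can be guaranteed for all sequences in $\mathcal C$, and $\mathcal C=\{\pi\}$ gives the benchmark of [1] (Theorem 2). Our results are as follows.

1. One algorithm satisfies a PAC bound for all times and all feasible sets $\mathcal C$ at once (Theorem 3). Only drift outside $\mathcal C$ is charged. No convergence, independence, covering, likelihood ratio bound or mixing is assumed. If the distributions stay in $\mathcal C$, no Slater or Lipschitz condition is needed either.
2. When $\mathcal C$ is a point, the rate of the same algorithm improves from $t^{-1/4}$ to $t^{-1/2}$, and the delay enters additively. The persistent error of [1], [2] disappears.
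3. Both rates are optimal in $t$, $D$ and $F$ when $\log F\gtrsim\log t$ (Theorem 4). Even on one fixed system with $16$ strategies, the error cannot be $o(t^{-1/3})$. To our knowledge, these are the first lower bounds that exclude the rate $t^{-1/2}$ for this benchmark.

The algorithm borrows exponential weights [13], exponential queue potentials [8], dual weights held fixed over blocks as in [12], and the test-and-switch idea of [15]. Its additional ingredient is a cost target equal to the current value of the Lyapunov function.

Sec. II describes the model, and Sec. III gives the algorithm and its guarantees. Sec. IV interprets them and states the lower bounds. Sec. V concludes. Proofs are in the appendices.

## II. System Model

There are $N$ users and slots $t=0,1,\ldots$. User $i$ observes $\omega_i(t)\in\Omega_i$ and chooses $\alpha_i(t)\in\mathcal A_i$, where both sets are finite. The joint action and state produce a cost $p_0(t)=p_0(\alpha(t),\omega(t))$ and penalties $p_k(t)=p_k(\alpha(t),\omega(t))$, $k=1,\ldots,K$, with $K\ge1$. These functions and the constraint levels $c_k$ are known, and are scaled to lie in $[0,1]$.

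An algorithm is *distributed* if $\alpha_i(t)=f_i(\omega_i(t),X(t))$. The common information $X(t)$ consists of $t$, the states $\omega(0),\ldots,\omega(t-D)$ with $D\ge1$, and a shared random seed independent of the states. With $\bar p_k(t)\triangleq\frac1t\sum_{\tau<t}p_k(\tau)$, the problem of [1] is

$$\mathbf{P_0}:\quad \min\ \limsup_{t\to\infty}\mathbb E\,\bar p_0(t)\quad\text{s.t.}\quad\limsup_{t\to\infty}\mathbb E\,\bar p_k(t)\le c_k,\quad k=1,\ldots,K,$$

over distributed algorithms. Its value is $p^{(opt)}$.

The state process is arbitrary. Let $\pi_t$ be the conditional distribution of $\omega(t)$ given the earlier states. For independent states this is the $\pi_t$ of [1].

A *pure strategy* is a tuple of maps $\Omega_i\to\mathcal A_i$. There are $F=\prod_i|\mathcal A_i|^{|\Omega_i|}$ of them. Let $p_k(m,\omega)$ be the value of $p_k$ under strategy $m$ in state $\omega$. For a mixture $\theta$ of strategies and a signed measure $\nu$ on states, put

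$$r_k(\theta,\nu)\triangleq\sum_{m,\omega}\theta(m)\nu(\omega)p_k(m,\omega),\qquad \|\nu\|\triangleq\max_{m,\ 0\le k\le K}\Big|\sum_\omega\nu(\omega)p_k(m,\omega)\Big|\le\|\nu\|_1 .$$

For a distribution $\nu$ and a real $x$, define the **LP**

$$G_\nu(x)\triangleq\min\{r_0(\theta,\nu):\ r_k(\theta,\nu)\le c_k+x,\ k=1,\ldots,K\},$$

with $G_\nu(x)=\infty$ if it is infeasible.

**Definition 1:** For a nonempty compact convex set $\mathcal C$ of distributions, let $G_{\mathcal C}(x)\triangleq\sup_{\nu\in\mathcal C}G_\nu(x)$ and $p(\mathcal C)\triangleq G_{\mathcal C}(0)$. The drift outside $\mathcal C$ is measured by

$$d_\tau\triangleq\min_{\nu\in\mathcal C}\|\pi_\tau-\nu\|,\qquad \bar J_t(\mathcal C)\triangleq\frac1t\sum_{\tau<t}d_\tau,\qquad d^*\triangleq\max_{\tau<t}d_\tau .$$

**Assumption 1:** The set $\mathcal C$ is *feasible*, that is, $p(\mathcal C)<\infty$.

Different members of $\mathcal C$ may need different feasible mixtures. The next assumption is used only for the cost.

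**Assumption 2:** For some $c\ge0$, we have $\min\{1,G_{\mathcal C}(-x)\}\le p(\mathcal C)+cx$ for all $x\in[0,d^*]$.

This holds with $c=0$ if every $\pi_\tau$ lies in $\mathcal C$. It holds with $c=1/\xi$ if $G_{\mathcal C}(-\xi)<\infty$ for some $\xi>0$: for $x\le\xi$, give weight $x/\xi$ to a mixture with slack $\xi$ and the rest to an optimal mixture. The proof of [1, Theorem 3] also applies its Lipschitz assumption to constraints tightened by the drift.

## III. Algorithm and Main Results

In slot $\tau$ the users compute a common mixture $\theta_\tau$ from the delayed states. They draw a pure strategy from it with fresh shared randomness. Let $\mathbf 1_\omega$ be the point mass at $\omega$, fix $\gamma\in(0,1)$, and set

$$u_k(\tau)\triangleq r_k(\theta_\tau,\mathbf 1_{\omega(\tau)}),\qquad \Lambda_t\triangleq\log\frac{4F(K+1)t^2}{\gamma}.$$

The following standard concentration bound takes the place of a mixing condition.

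**Theorem 1.** *With probability at least $1-\gamma$, for all $0\le s<t$ and $0\le k\le K$,*

$$\Big\|\sum_{\tau=s}^{t-1}(\mathbf 1_{\omega(\tau)}-\pi_\tau)\Big\|\le\sqrt{(t-s)\Lambda_t},\qquad \sum_{\tau<t}\big(p_k(\tau)-u_k(\tau)\big)\le\sqrt{t\Lambda_t}.\tag{1}$$

*With probability one, (1) fails for only finitely many $t$.*

*Proof:* See Appendix A. ∎

### A. The Benchmark LP

The next result extends [3, Theorem 1] and explains the choice of $p(\mathcal C)$.

**Theorem 2.**

*(a) If $\mathbb E\bar J_t(\{\pi\})\to0$, then $p^{(opt)}=p(\{\pi\})$.*

*(b) Let $\mathcal S$ be a compact set of distributions with convex hull $\mathcal C$. Suppose that for every independent state sequence with all $\pi_t\in\mathcal S$, an algorithm almost surely has $\limsup\bar p_0(t)\le v$ and $\limsup\bar p_k(t)\le c_k$ for $k\ge1$. Then $v\ge p(\mathcal C)$, even if the algorithm knows $\mathcal S$.*

*Proof:* See Appendix B. ∎

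### B. DPP Algorithm with a Moving Cost Target

For each power of two $T\ge4D$, *epoch $T$* consists of the slots $T,\ldots,2T-1$. Its parameters are

$$\Lambda=\Lambda_{2T},\quad \epsilon=\Big(\frac{D\Lambda\log 3K}{T}\Big)^{1/4},\quad a=2\sqrt{\frac\Lambda T},\quad w=\Big\lceil\frac{D\Lambda}{\epsilon^2}\Big\rceil,\quad \eta=\sqrt{\frac{\Lambda}{Dw}}.$$

We use real-valued queues $Q_0,\ldots,Q_K$, including one for the cost. They define weights, a Lyapunov function $z$, and a cost target $\bar z$:

$$q_k=\frac{e^{Q_k}}{\sum_{j=0}^Ke^{Q_j}},\qquad z=\log\Big(\frac1{K+1}\sum_{k=0}^Ke^{Q_k}\Big),\qquad \bar z=\min\{1,\max\{0,z\}\}.$$

These are held fixed during a *block* of $w+D$ slots. In the first $w$ slots, called the *counted* slots, the users play

$$\theta_\tau(m)\propto\exp\Big(-\eta\sum_{s\text{ in the block},\ s\le\tau-D}\ \sum_{k=0}^Kq_k\,p_k(m,\omega(s))\Big).\tag{2}$$

In the last $D$ slots they play any fixed strategy while the feedback arrives. Let $\bar u_k$ be the average of $u_k$ over the counted slots. The block ends with the update

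$$Q_k\leftarrow Q_k+\epsilon(v_k-4\epsilon),\qquad v_0=\bar u_0-\bar z,\qquad v_k=\bar u_k-c_k\quad(k\ge1).\tag{3}$$

Growing queues thus raise the cost target. The next lemma shows that, once the target is attainable on $\mathcal C$, only drift outside $\mathcal C$ can raise it further.

**Lemma 1.** *Suppose that (1) holds and $\epsilon\le1/4$. Let $z'$ be the Lyapunov function after a block, and let $d$ be the average of $d_\tau$ over its counted slots. Then $|z'-z|\le2\epsilon$. Moreover, if $x\ge0$ and $G_{\mathcal C}(-x)\le\bar z-x$, then*

$$z'-z\le\epsilon(d-x).$$

*Proof:* See Appendix C. ∎

**Algorithm:** Play any fixed strategy before the first epoch. In epoch $T$, do the following.

- **Step 1:** Let $\hat\pi$ be the empirical distribution of the states in slots $T/4,\ldots,T/2-1$. Let $\hat x$ be the smallest $x\ge a$ with $G_{\hat\pi}(x)<\infty$, and let $\hat\theta$ attain $G_{\hat\pi}(\hat x)$.
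- **Step 2:** Play $\hat\theta$ and track
$$R(s)\triangleq\max_{0\le k\le K}\sum_{T\le\tau<s}r_k\big(\hat\theta,\mathbf 1_{\omega(\tau)}-\hat\pi\big).$$
If $\epsilon\le1/4$, move to Step 3 at the start of the first slot $\tau$ with $R(\tau-D+1)>\epsilon T$.
- **Step 3:** Set all queues to zero. Run consecutive blocks (2)–(3) until the epoch ends.

The algorithm is not given $\mathcal C$, $c$, the drift or the horizon.

**Theorem 3.** *There is an absolute constant $C_0$ such that, for every state process, the following holds with probability at least $1-\gamma$, simultaneously for all $t\ge1$ and all $\mathcal C$ satisfying Assumption 1.*

- ***Part A:*** *For every $c$ satisfying Assumption 2,*
$$\bar p_0(t)\le p(\mathcal C)+C_0\big[(c+1)\bar J_t(\mathcal C)+\rho_t\big].$$
- ***Part B:*** *For $k=1,\ldots,K$,*
$$\bar p_k(t)\le c_k+C_0\big[\bar J_t(\mathcal C)+\rho_t\big].$$

*Here*

$$\rho_t=\begin{cases}\sqrt{\Lambda_t/t}+D/t,&\text{if }\mathcal C\text{ is a single point},\\ \big(D\Lambda_t\log(3K)/t\big)^{1/4},&\text{otherwise.}\end{cases}$$

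*Further, suppose that $\bar J_t(\mathcal C)\to0$ and that one $c$ satisfies Assumption 2 for all $t$. Then, almost surely, $\limsup\bar p_0(t)\le p(\mathcal C)$ and $\limsup\bar p_k(t)\le c_k$.*

*Proof:* See Appendix C. ∎

## IV. Interpretation and Lower Bounds

- **Convergent distributions.** In the setting of [1], take $\mathcal C=\{\pi\}$, so that the benchmark is $p^{(opt)}$. The error is at most $\varepsilon$ plus the drift term once $t\gtrsim\Lambda_t/\varepsilon^2+D/\varepsilon$. Under Assumption 2, the exact optimum is attained almost surely.

- **Arbitrary distributions.** Take $\mathcal C=\operatorname{conv}\{\pi_0,\ldots,\pi_{t-1}\}$. If this set is feasible, the drift term is zero, however fast the distributions move. The waiting time is then $t\gtrsim D\Lambda_t\log(3K)/\varepsilon^4$. If the set remains feasible with levels $c_k-x$, running the algorithm with those levels gives no violation once $C_0\rho_t\le x$.

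- **Metric entropy.** The proof applies to any sublist of strategies, with the **LP** restricted to that list. Given a $\delta$-covering of size $M_\delta$ as in [1], keep for each element the supports of a basic optimal mixture and a basic maximum-slack mixture. Then $F\le2(K+1)M_\delta$. If the element nearest to $\pi$ has slack $\xi>0$, Theorem 3 applies to it with $c=1/\xi$, and the drift term grows by at most $\delta$.

- **The need for Assumption 2.** Let one user choose $\alpha\in\{0,1\}$ while another holds an independent bit $\omega(t)$ of mean $\mu_t=1/\log(t+3)$. Put $p_0=1-\alpha$, $p_1=\alpha\omega$ and $c_1=0$. Then $p^{(opt)}=0$ and $G_\pi(x)=0$ for all $x\ge0$. However, $\mathbb E\bar p_1(t)\ge\mu_t(1-\mathbb E\bar p_0(t))$. A polynomially decaying violation therefore forces the cost to tend to $1$. So Lipschitz continuity for $x\ge0$ alone is not enough.

### A. Lower Bounds

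For independent states and $\mathcal C=\operatorname{conv}\{\pi_0,\ldots,\pi_{t-1}\}$, define

$$\mathcal E_t\triangleq\max\Big\{0,\ \bar p_0(t)-p(\mathcal C),\ \max_{k\ge1}\big(\bar p_k(t)-c_k\big)\Big\}.$$

**Theorem 4.** *There is an absolute constant $C_1$ with the following property. In each case below there is a two-user system on which every distributed algorithm obeys the stated bound for some independent state sequence with feasible $\mathcal C$. The parameters $h,D,t$ are positive integers.*

*(a) If $t\ge hD$ and $h\ge\log t$, the system has $K=3$ and $\log F\le C_1h$, and*
$$\mathbb E\,\mathcal E_t\ge C_1^{-1}(Dh/t)^{1/4}.$$

*(b) One system with $K=3$, $F=16$ and $D=1$ serves for all $t\ge64$, and*
$$\mathbb E\,\mathcal E_t\ge C_1^{-1}t^{-1/3}.$$

*(c) If $t\ge\max\{h,D\}$, the system has $F=2^h$, the states are i.i.d., and*
$$\mathbb E\,\mathcal E_t\ge C_1^{-1}\big(\sqrt{h/t}+D/t\big).$$

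*Proof:* See Appendix D. ∎

For $h\ge\log t$, Theorem 3 with $\gamma=1/(2t)$ matches (a) and (c) up to constants. Part (a) also shows that the rate $t^{-1/3}$ is impossible with logarithmic dependence on $F$. Part (c) is a standard testing bound.

The idea behind (a) and (b) is to make the Lagrange multiplier perform a three-dimensional random walk. The walk is a martingale, so shifting penalties between slots gains nothing on average. It is also transient, so it keeps reaching new sites, and the users must learn a new strategy at each one.

## V. Concluding Remarks

Asymptotic stationarity and mixing are not needed for a PAC guarantee in distributed stochastic optimization. Against the least favorable mixture, the optimal error is of order $(D\log F/t)^{1/4}$ for fixed $K\ge3$ and $\log t\lesssim\log F\lesssim t/D$. One algorithm attains this rate together with the square-root rate near a fixed distribution. We have not determined the rate for $K\le2$. For fixed systems as $t\to\infty$, our results place the worst-case exponent between $1/4$ and $1/3$. As in [1], the algorithm enumerates the pure strategies.

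## Appendix A: Proof of Theorem 1

For fixed $m$ and $k$, the variables $p_k(m,\omega(\tau))-\sum_\omega\pi_\tau(\omega)p_k(m,\omega)$ are martingale differences with conditional range at most one. Given the whole state sequence, the variables $p_k(\tau)-u_k(\tau)$ are independent and centered, with range at most one.

By the Azuma–Hoeffding inequality and a union bound over $s$, $m$, $k$ and signs, (1) fails at a given $t$ with probability at most

$$(2Ft+1)(K+1)e^{-2\Lambda_t}\le\frac{3\gamma}{16t^3}.$$

These probabilities sum to less than $\gamma$. The last claim follows from the Borel–Cantelli lemma. ∎

## Appendix B: Proof of Theorem 2

(a) The earlier states and the seed determine the pure strategy used in slot $\tau$. Given them, $\omega(\tau)$ has distribution $\pi_\tau$. Let $\bar\theta_t$ be the time average of the distributions of the strategies used. Then

$$|\mathbb E\bar p_k(t)-r_k(\bar\theta_t,\pi)|\le\mathbb E\bar J_t(\{\pi\})\to0 .$$

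If the algorithm is feasible for $\mathbf{P_0}$, every limit point of $\bar\theta_t$ is therefore feasible for the **LP**, with cost at most $\limsup\mathbb E\bar p_0(t)$. Conversely, playing an optimal mixture in every slot attains $G_\pi(0)$.

(b) Write $\nu\in\mathcal C$ as a finite mixture of members of $\mathcal S$. Draw the $\pi_t$ independently with the mixture weights. The resulting states are i.i.d. with distribution $\nu$, and the almost sure guarantees still hold. By the reverse Fatou lemma they hold in expectation. Part (a) now gives $G_\nu(0)\le v$. ∎

## Appendix C: Proofs of Lemma 1 and Theorem 3

### Proof of Lemma 1

Since $|v_k|\le1$, each queue moves by at most $\epsilon(1+4\epsilon)\le2\epsilon$. Hence so does $z$.

Put $f_\tau(m)=\sum_kq_kp_k(m,\omega(\tau))\in[0,1]$, and let $\theta^\circ_\tau$ be (2) with $D=1$. The regret of $\theta_\tau^\circ$ on these losses, against any fixed mixture, is at most $(\log F)/\eta+\eta w/8$ [13, Theorem 2.2].

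The mixture $\theta_\tau$ omits at most $D-1$ losses, so $\theta_\tau^\circ(m)\ge e^{-\eta(D-1)}\theta_\tau(m)$. This gives $\langle\theta_\tau-\theta^\circ_\tau,f_\tau\rangle\le\eta(D-1)$. The regret of (2) is therefore at most

$$\Lambda/\eta+\eta Dw=2\sqrt{Dw\Lambda}\le2\epsilon w.$$

By (1) and the convexity of $\mathcal C$, the empirical distribution of the counted slots is within $\sqrt{\Lambda/w}+d\le\epsilon+d$ of some $\nu\in\mathcal C$. The hypothesis on $x$ supplies a mixture $\theta$ with $r_0(\theta,\nu)\le\bar z-x$ and $r_k(\theta,\nu)\le c_k-x$ for $k\ge1$. Comparing with this mixture yields

$$\sum_kq_kv_k\le3\epsilon+d-x.$$

Finally, Hoeffding's lemma gives

$$z'-z=\log\sum_kq_ke^{\epsilon(v_k-4\epsilon)}\le\epsilon\sum_kq_kv_k-4\epsilon^2+\frac{\epsilon^2}2\le\epsilon(d-x).\qquad∎$$

### Proof of Theorem 3

Assume (1). The rest of the argument is deterministic, so it covers all $t$, $\mathcal C$ and $c$ at once. Write $p=c_0=p(\mathcal C)\in[0,1]$, $\kappa_0=c+1$, and $\kappa_k=1$ for $k\ge1$. Assumption 2 is used only for $k=0$.

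Fix an epoch $T<t$, let $s=\min\{2T,t\}$, and put

$$W=\sum_{T/4\le\tau<s}d_\tau,\qquad E_k=\sum_{T\le\tau<s}(u_k(\tau)-c_k).$$

**1) The queues in Step 3.** Suppose that Step 3 is reached, so that $\epsilon\le1/4$. Number the blocks completed before slot $s$ by $i=0,\ldots,n-1$. Let $z_i$ be the Lyapunov function at the start of block $i$, and let $d^{(i)}$ be its average distance. Then $z_0=0$ and $w\sum_id^{(i)}\le W$.

Define $y_i=\max\{0,z_i-p-2\epsilon\}$. If $z_i<p$, then $y_{i+1}=0$. If $z_i\ge p$, then $\bar z_i\ge p$, and Lemma 1 applies with $x=0$. In both cases

$$y_{i+1}\le y_i+\epsilon d^{(i)}.\tag{4}$$

Hence $z_n\le2+\epsilon\sum_id^{(i)}$. Also $Q_k\le z_n+\log(K+1)$ after these blocks, and $w\le2\epsilon^2T/\log3K$. Summing (3) gives

$$w\sum_iv_k^{(i)}\le4\epsilon T+\frac w\epsilon\big(2+\log(K+1)\big)+W\le10\epsilon T+W.\tag{5}$$

**2) The cost target.** When $z_i\ge p$, set

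$$x_i=\min\Big\{\frac{\bar z_i-p}{c+1},\ d^*\Big\}.$$

If $x_i>0$, then $p+cx_i\le\bar z_i-x_i<1$, so Assumption 2 gives $G_{\mathcal C}(-x_i)\le\bar z_i-x_i$. This inequality is also true if $x_i=0$. By Lemma 1,

$$z_{i+1}-z_i\le\epsilon(d^{(i)}-x_i).\tag{6}$$

Let $I=\{i<n:z_i\ge p+4\epsilon\}$. For $i\in I$ we have $y_{i+1}-y_i=z_{i+1}-z_i$. Sum (6) over $I$ and (4) over the other blocks. Since $y_n\ge0=y_0$,

$$\sum_{i\in I}x_i\le\sum_id^{(i)}.$$

Next we show that $\bar z_i\le p+(c+1)d^*+2\epsilon$ for all $i$. This is trivial if $p+(c+1)d^*\ge1$. Otherwise, whenever $z_i\ge p+(c+1)d^*$, we have $x_i=d^*\ge d^{(i)}$, and $z$ does not increase by (6). Since $z_0=0$ and each step is at most $2\epsilon$, the claim follows by induction.

Consequently $\bar z_i-p\le(c+1)x_i+2\epsilon$ for $i\in I$, while $\bar z_i-p\le4\epsilon$ for $i\notin I$. Therefore

$$w\sum_i(\bar z_i-p)\le4\epsilon T+(c+1)W.\tag{7}$$

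The uncounted slots and the last incomplete block number at most $TD/w+2w\le5\epsilon^2T\le2\epsilon T$. By (5) and (7), Step 3 contributes at most $16\epsilon T+2\kappa_kW$ to $E_k$.

**3) Steps 1 and 2.** Let $\hat d$ be the average of $d_\tau$ over the slots used in Step 1. Then $\hat d\le d^*$ and $T\hat d\le4W$. By (1), some $\nu\in\mathcal C$ has $\|\hat\pi-\nu\|\le a+\hat d$. Since $\nu$ is feasible, $\hat x\le a+\hat d$.

If $p+c\hat d<1$, Assumption 2 gives a mixture with slack $\hat d$ and cost at most $p+c\hat d$ under $\nu$. This mixture is feasible for $G_{\hat\pi}(a)$. Thus

$$r_k(\hat\theta,\hat\pi)\le c_k+a+\kappa_k\hat d,\qquad k=0,\ldots,K,$$

where the case $k=0$ is trivial if $p+c\hat d\ge1$.

Let $s'$ be the smaller of $s$ and the first slot of Step 3. Step 2 then contributes at most

$$aT+4\kappa_kW+R(s')\tag{8}$$

to $E_k$.

Suppose that $\epsilon\le1/4$. Then $a\le2\epsilon^2\le\epsilon$. The switching rule gives $R(s'-D)\le\epsilon T$, so $R(s')\le\epsilon T+D\le2\epsilon T$. Adding the contribution of Step 3,

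$$E_k\le19\epsilon T+6\kappa_kW.\tag{9}$$

If $\epsilon>1/4$, then (9) holds because $E_k\le T$.

**4) A single point.** Let $\mathcal C=\{\pi\}$. Write

$$\mathbf 1_{\omega(\tau)}-\hat\pi=(\mathbf 1_{\omega(\tau)}-\pi_\tau)+(\pi_\tau-\pi)+(\pi-\hat\pi).$$

By (1), $R(s'')\le3\sqrt{T\Lambda}+5W$ for every $s''\le s$. If Step 3 has not begun before slot $s$, insert this bound in (8). If it has begun, the switching rule gives $\epsilon T<3\sqrt{T\Lambda}+5W$, which we insert in (9). In either case

$$E_k\le57\sqrt{T\Lambda}+101\kappa_kW.\tag{10}$$

**5) Summation.** Fewer than $8D$ slots precede the first epoch. By (1),

$$t(\bar p_k(t)-c_k)\le8D+\sqrt{t\Lambda_t}+\sum_{T<t}E_k .$$

Each slot lies in at most three of the intervals $[T/4,2T)$, so the quantities $W$ sum to at most $3t\bar J_t(\mathcal C)$. Also $\Lambda_{2T}\le2\Lambda_t$, and the sums of $T^{3/4}$ and $T^{1/2}$ over epochs are $O(t^{3/4})$ and $O(t^{1/2})$.

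For a single point, Parts A and B now follow from (10). For other sets they follow from (9), because $D/t+\sqrt{\Lambda_t/t}\le2\rho_t$ when $\rho_t\le1$, and the bounds are trivial when $\rho_t>1$.

The estimate for epoch $T$ uses (1) only for intervals with right endpoint in $[T/2,2T]$. By Theorem 1, it almost surely holds for all but finitely many epochs. This proves the last claim. ∎

## Appendix D: Proof of Theorem 4

We use one testing estimate. For $\beta\le1/2$, the Kullback–Leibler divergence between signs of means $\beta$ and $-\beta$ is $\beta\log\frac{1+\beta}{1-\beta}\le4\beta^2$. Let $\sigma$ be a uniform sign, and suppose that the two conditional laws of the data have divergence at most $1/4$. Pinsker's inequality then shows that every guess $s\in\{\pm1\}$ satisfies

$$\mathbb E[s\sigma]\le1/2.\tag{11}$$

**1) The random walk.** For an integer $n\ge1$, let $\zeta=1/(4n)$, $\Gamma=\{0,2\zeta,4\zeta,\ldots,1\}^3$ and $\ell=\lceil n^2/12\rceil$. Start at $\lambda_1=(\frac12,\frac12,\frac12)$. At each step move every coordinate independently by $\pm2\zeta$ with equal probability. Freeze the walk when some coordinate reaches $0$ or $1$. Then $\lambda_1,\ldots,\lambda_\ell$ is a martingale in $\Gamma$.

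Call $j$ *fresh* if $\lambda_j\notin\{\lambda_1,\ldots,\lambda_{j-1}\}$. By Kolmogorov's inequality, the walk freezes with probability at most $3(\ell-1)/n^2\le1/4$. The unfrozen walk is at a previously visited site at step $j$ with probability at most

$$\sum_{i\ge1}\Big(\binom{2i}{i}4^{-i}\Big)^3\le\sum_{i\ge1}(3i+1)^{-3/2}\le\frac18+\frac13<\frac12 .$$

Hence each $j\le\ell$ is fresh with probability at least $1/4$.

**2) A reduction for (a) and (b).** User 1 has a single state, and user 2 has a single action. We set $p_k=(4+g_k)/8$ with $|g_k|\le4$ for $k=0,\ldots,3$, and $c_1=c_2=c_3=1/2$. Write $g=(g_1,g_2,g_3)$, and let bars denote averages over the first $t$ slots.

Suppose that for every $\mu\in[0,\infty)^3$ there is one mixture of actions satisfying

$$\mathbb E_{\pi_\tau}[g_0+\mu\cdot g]\le-b\quad\text{for all }\tau<t.\tag{12}$$

The same inequality then holds for every $\nu\in\mathcal C$. By **LP** duality, $\mathcal C$ is feasible and $p(\mathcal C)\le(4-b)/8$. Thus $\bar g_0+b\le8\mathcal E_t$, and $\bar g_k\le8\mathcal E_t$ for $k\ge1$. Since $\lambda_\ell\in[0,1]^3$,

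$$32\,\mathcal E_t\ge\bar g_0+b+\lambda_\ell\cdot\bar g .\tag{13}$$

We draw the sequence $(\pi_\tau)$ at random in advance and bound the expectation of (13) from below. Some realization of the sequence then satisfies the same bound.

**3) A small family of sign vectors.** Let $L=hn^2$. We construct $\mathcal H\subseteq\{\pm1\}^L$ with

$$\operatorname{conv}\mathcal H\supseteq[-\zeta,\zeta]^L,\qquad|\mathcal H|\le5n^2e^hL\log(12n).\tag{14}$$

Inclusions of this kind are known for random polytopes [16], and we give a direct proof.

Fix $u$ with $\|u\|_1=1$. If $H$ has independent coordinates of means $4\zeta\operatorname{sgn}(u_i)$, then $u\cdot H$ has mean $4\zeta$ and is at most $1$. So $u\cdot H\ge2\zeta$ with probability at least $2\zeta$. The density of this law relative to the uniform law has second moment at most $(1+16\zeta^2)^L\le e^h$. By Cauchy–Schwarz, the same event has uniform probability at least $e^{-h}/(4n^2)$.

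The unit sphere of $\|\cdot\|_1$ has a $\zeta$-net of size at most $(12n)^L$. Draw $\lfloor5n^2e^hL\log(12n)\rfloor$ uniform sign vectors. By a union bound, with positive probability each net point $u$ has a drawn $H$ with $u\cdot H\ge2\zeta$. For such a draw, $\max_{H\in\mathcal H}u\cdot H\ge\zeta\|u\|_1$ for all $u$. This gives (14) by separation.

**4) Proof of (a).** Let $n$ be the largest integer with $\ell LD\le t$. Replacing $n$ by $n+1$ multiplies $\ell L$ by at most $16$. Hence

$$\ell LD\ge t/16,\qquad n^4\le12t/(hD).$$

User 1 chooses $(y,H)\in\Gamma\times\mathcal H$, so $\log F=O(h+\log n)=O(h)$. The state of user 2 is either *idle* or a triple $(\lambda,i,\sigma)\in\Gamma\times\{1,\ldots,L\}\times\{\pm1\}$. In the idle state, $g_0=-\zeta$ and $g=0$. Otherwise

$$g=\operatorname{sgn}(\lambda-y),\qquad g_0=-\lambda\cdot g-\sigma H_i\,\mathbf 1\{y=\lambda\},$$

where the sign is taken coordinatewise and $\operatorname{sgn}0=0$.

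Time is divided into $\ell$ phases, each made of $L$ runs of $D$ slots. If $j$ is fresh, the state throughout run $i$ of phase $j$ is $(\lambda_j,i,\sigma_{j,i})$, where the $\sigma_{j,i}$ are independent uniform signs. All other slots are idle. Given the walk and the signs, each $\pi_\tau$ is a point mass.

We verify (12) with $b=\zeta$. Given $\mu$, choose $y\in\Gamma$ coordinatewise nearest to $\mu$. At most one fresh $j$ has $\lambda_j=y$. If there is one, use (14) to draw $H$ with $\mathbb EH_i=\zeta\sigma_{j,i}$ for all $i$. Otherwise choose any $H$. There are three kinds of state.

- If $\lambda\ne y$, then $g_0+\mu\cdot g=(\mu-\lambda)\cdot\operatorname{sgn}(\lambda-y)$. Every coordinate where $\lambda$ and $y$ differ contributes at most $-\zeta$, and the others contribute zero.
- If $\lambda=y$, then $g=0$ and $\mathbb Eg_0=-\zeta$.
- In the idle state the value is $-\zeta$.

Now take any algorithm and a slot in run $i$ of phase $j$. On the event that $j$ is fresh,

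$$g_0+\lambda_\ell\cdot g=(\lambda_\ell-\lambda_j)\cdot g-\sigma_{j,i}H_i\mathbf 1\{y=\lambda_j\}.$$

Both terms have mean zero on this event. For the first term, $g$ and freshness are determined by $\lambda_1,\ldots,\lambda_j$, the signs and the seed, and the walk is a martingale. For the second, the action uses only states that precede the run, so $\sigma_{j,i}$ is independent of the action and the walk.

Idle slots give $-\zeta$. The mean of the right side of (13) is therefore $\zeta$ times the expected fraction of slots that are not idle. This is at least $\zeta/64$. Since $\zeta\ge\frac14(hD/12t)^{1/4}$, part (a) follows.

**5) Proof of (b).** User 1 chooses $(y,s)\in\{0,1\}^3\times\{\pm1\}$. User 2 holds $(P,P',Y)\in\{0,1\}^3\times\{0,1\}^3\times\{\pm1\}$. Set

$$g=P'-y,\qquad g_0=-P\cdot g-sY .$$

Let $\beta=\zeta^2/2$ and $B=1/(16\beta^2)=64n^4$. Choose the largest $n$ with $\ell B\le t$. Then $\ell B\ge t/64$ and $n=O(t^{1/6})$.

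Attach an independent uniform sign $\sigma(\lambda)$ to each site of $\Gamma$. Phase $j$ lasts $B$ slots. During it, all coordinates of the states are independent, with $\mathbb EP=\mathbb EP'=\lambda_j$ and $\mathbb EY=\beta\sigma(\lambda_j)$. Any remaining slots keep the distribution of phase $\ell$.

Given $\mu\ge0$, let $\mu'=\min\{\mu,1\}$ coordinatewise, and let $\lambda^\circ$ be a site nearest to $\mu'$. Draw $y$ with mean $\mu'$ and take $s=\sigma(\lambda^\circ)$. At site $\lambda$,

$$\mathbb E[g_0+\mu\cdot g]=-(\lambda-\mu)\cdot(\lambda-\mu')-\beta s\sigma(\lambda)\le-\|\lambda-\mu'\|_2^2-\beta s\sigma(\lambda).$$

This is at most $-\beta$ if $\lambda=\lambda^\circ$. Otherwise it is at most $-\zeta^2+\beta=-\beta$. So (12) holds with $b=\beta$.

For any algorithm, $P$ is independent of $g$ given the current site. Together with the martingale property, this gives, in a slot with site $\lambda_j$,

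$$\mathbb E[g_0+\beta+\lambda_\ell\cdot g]=\beta\big(1-\mathbb E[s\,\sigma(\lambda_j)]\big)\ge0.$$

Condition on the walk and on the signs at the other sites. In a fresh phase, at most $B$ observed states depend on $\sigma(\lambda_j)$. Their divergence is at most $4B\beta^2=1/4$, so (11) applies. Each of the first $\ell B$ slots therefore contributes at least $\beta/8$. By (13), $32\,\mathbb E\mathcal E_t\ge\beta/512$, which is of order at least $t^{-1/3}$.

**6) Proof of (c).** Draw $\sigma\in\{\pm1\}^h$ uniformly. In each slot, user 1 sees a uniform index $i\in\{1,\ldots,h\}$ and chooses a sign $s$. User 2 has a single action and holds a sign $Y$ of conditional mean $\beta\sigma_i$. The cost is $(1-sY)/2$, and the constraint is vacuous. The expected excess cost in a slot is $\frac\beta2(1-\mathbb E[s\sigma_i])$.

Take $\beta=\frac14\sqrt{h/t}$. Flipping one coordinate of $\sigma$ changes the law of the past by a divergence of at most $4t\beta^2/h=1/4$. By (11), the excess cost is at least $\beta/4$.

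Now take $\beta=1/2$. No feedback is available in the first $D$ slots, so the average excess cost is at least $D/(4t)$. The larger of the two bounds proves (c). ∎
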